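# A Short Proof of the 3/4 Ratio of Truncated-Reduction Bin Packing Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crainic, Perboli, Pezzuto, and Tadei proved that their truncated-reduction lower bounds for the Bin Packing problem have an asymptotic worst-case ratio of at least 3/4, provided that the bound applied after the reduction dominates the volume bound. We give a self-contained proof based on one pigeonhole observation. It yields $LB\ge\lceil(3\,OPT-1)/4\rceil$ on every instance, which is the best possible guarantee for the family as a whole.

**Keywords:** Bin Packing, lower bounds, worst-case analysis

## 1 Introduction

An instance $I$ of the *Bin Packing* (BP) problem is a finite set of items with volumes $v_i\in(0,1]$. Its optimum $OPT(I)$ is the smallest number of unit-capacity bins that can hold all the items. Since the problem is NP-hard, exact methods rely on lower bounds that are quick to evaluate.

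Crainic, Perboli, Pezzuto, and Tadei [5] introduced one such family, the *Truncated-Reduction Lower Bounds* (TRLB). Their main result [5, Theorem 5] is that every member has an asymptotic worst-case ratio of at least 3/4. Their proof combines two theorems. The first, proved by an induction with four cases, says that their reduction is optimal when all volumes exceed 1/3. The second, quoted without proof from [4], turns this optimality into a guarantee for arbitrary instances.

The purpose of this paper is to prove the result without either theorem. We let each bin overflow by one item of volume at most 1/3, and then pack the overflowing items three to a bin. The items stay whole and are inserted in any order, and there are no cases to distinguish. All we need from the reduction is that its bins are feasible and that it packs every item when all volumes exceed 1/3.

Section 2 reviews earlier bounds and arguments, and Section 3 defines the TRLB family. Section 4 contains the proof, followed by the tightness result and the general theorem of [4].

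## 2 Existing Lower Bounds and Their Analysis

We write $v(S)$ for the total volume of a set of items $S$, and $I(a,b)=\{i\in I: a<v_i\le b\}$. The *load* of a bin is the total volume placed in it.

### 2.1 Fast Lower Bounds

The volume bound is $L_1(I)=\lceil v(I)\rceil$. The other bounds in this sub-section are needed only for the tightness result.

Let $U^{(\epsilon)}$ raise the volumes above $1-\epsilon$ to 1, lower those below $\epsilon$ to 0, and keep the others. Martello and Toth [9, 10] obtained the ratio 2/3 for
$$L_2(I)=\max_{0\le\epsilon\le1/2}L_1\big(U^{(\epsilon)}(I)\big).$$

Labbé, Laporte, and Mercure [8] greedily match items of $I(1/3,1/2)$ with items of $I(1/2,1)$. If $I_3\subseteq I(1/3,1/2)$ is the unmatched set and $h=\lceil |I_3|/2\rceil$, their bound is
$$L_{LLM}(I)=|I(\tfrac12,1)|+h+\max_{0\le\epsilon\le1/2}\max\Big\{0,\Big\lceil\sum_{\epsilon\le v_i\le1-\epsilon}v_i\Big\rceil-|I(\tfrac12,1-\epsilon)|-h\Big\}.$$
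Its asymptotic ratio of 3/4 is due to Bourjolly and Rebetez [1]. Taking $\epsilon=0$ shows that $L_2$ and $L_{LLM}$ dominate $L_1$.

Fekete and Schepers [6] set $u^{(k)}(x)=x$ if $(k+1)x$ is an integer, and $u^{(k)}(x)=\lfloor(k+1)x\rfloor/k$ otherwise. They define
$$L_{FS}^{(k)}(I)=\max_{0\le\epsilon\le1/2}L_1\big(u^{(k)}(U^{(\epsilon)}(I))\big),\qquad L_{FS}^{*(p)}=\max\{L_2,L_{FS}^{(2)},\dots,L_{FS}^{(p)}\},$$
and reach the asymptotic ratio 3/4 with $p=2$.

### 2.2 Other Bounds and Related Arguments

Chen and Srivastava [3] established the asymptotic ratio $k/(k+1)$ for $\max\{OPT(I(1/k,1)),L_1(I)\}$. The general theorem of [4], restated below as Corollary 6, gives this guarantee for a class of bounds. A factor 4/3 also appears in the analysis of the set-partitioning relaxation by Chan, Simchi-Levi, and Bramel [2].

The usual treatment of small items [7] inserts them wherever they fit and then estimates the unused space. For items of volume at most 1/3, that estimate alone gives only 2/3. Our proof does not estimate unused space.

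The closest argument we recall is Martello and Toth's proof of the ratio 2/3 for $L_2$ [9, Chapter 8]. They solve a fractional relaxation by filling the bins in sequence and cutting items, and then repack the cut items two to a bin. The idea of repacking a few items comes from there; we dispense with the relaxation, the filling order, and the fragments. The count $m+\lceil(m-1)/3\rceil$ also occurs, with $m=OPT$, in the textbook analysis of First Fit Decreasing [12, Chapter 10], which uses sorting and a comparison with an optimal packing. Allowing one item of overflow is familiar from scheduling [11].

The results of [1, 3, 4, 6] are reported here as stated in [5]. Their proofs were not available to us for comparison, and we claim no priority for the inequality in Theorem 3. None of the results of this sub-section is used below.

## 3 Truncated-Reduction Lower Bounds

The procedure TMTRP [5, Sections 2.2 and 3.1] repeatedly takes a largest remaining item $a$ and tests two criteria of Martello and Toth.

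- **D1.** If no other remaining item fits with $a$, load a bin with $\{a\}$.
- **D2.** Otherwise, let $b$ be a largest other remaining item that fits with $a$. If $a$ cannot share a bin with two other remaining items, or if $v_a+v_b=1$, load a bin with $\{a,b\}$.

Loaded items are removed. The procedure stops when no item remains or neither criterion applies. Let $B(I)$ be the number of bins loaded and $R(I)$ the set of items left over. Every fast lower bound $FLB\ge L_1$ defines a member of the family
$$LB_{TRLB}(I)=\max\big\{B(I(1/3,1)),\ B(I)+FLB(R(I))\big\}.\tag{1}$$
The running time of $FLB$ plays no role here.

Four members are singled out in [5]:

| Bound | Choice of $FLB$ |
|---|---|
| $LB_{TRLB_2}$ | $L_2$ |
| $LB_{TRLB_{LLM}}$ | $L_{LLM}$ |
| $LB^{(p)}_{TRLB_{FS}}$ | $L_{FS}^{*(p)}$ |
| $LB^{*(p)}_{DFFR}$ | $\max\{LB^{(p)}_{DFFR},L_{FS}^{*(p)}\}$ |

To compute $LB^{(p)}_{DFFR}$, one reduces $u^{(k)}(I)$ by D1, D2, and a third criterion D3, adds $L_{FS}^{(k)}$ of the leftover items to the number of loaded bins, and maximizes over $k=1,\dots,p$. We need only know that D3 does not apply when the largest item can share a bin with three others.

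For completeness, we include the standard exchange argument [10] showing that (1) is a lower bound. The proof of the ratio does not use it.

**Theorem 1** *If $FLB$ is a lower bound, then $LB_{TRLB}(I)\le OPT(I)$ for every instance $I$.*

**Proof.** Consider one step of TMTRP. Let $S$ be the set of items sharing a bin with $a$ in an optimal packing of the remaining items. Under D1, $S$ is empty. Under D2, $v(S)\le v_b$, so either $S=\{b\}$ or we can exchange $S$ with $b$ and keep the packing feasible. Thus the loaded bin belongs to an optimal packing, and the step lowers the optimum by one. Hence $OPT(I)=B(I)+OPT(R(I))$. Applying this identity to $I(1/3,1)$ and to $I$ bounds both terms of (1) by $OPT(I)$. ■

## 4 Asymptotic Worst-Case Analysis

**Definition 2 (Asymptotic worst-case)** *For a lower bound $L$, let*
$$r_\infty(L)=\lim_{s\to\infty}\ \inf\Big\{\frac{L(I)}{OPT(I)}: OPT(I)\ge s\Big\}.$$

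The definition printed in [5] has a supremum in place of the infimum. The infimum expresses the worst case and makes the guarantee stronger.

### 4.1 The 3/4 guarantee

**Theorem 3** *Let $k$ and $m$ be positive integers. If $v(I)\le m$ and the items of volume greater than $1/k$ fit in $m$ bins, then*
$$OPT(I)\le m+\Big\lceil\frac{m-1}{k}\Big\rceil.$$

**Proof.** However items of $I$ are distributed among $m$ bins, some bin has load at most 1, because $v(I)\le m$.

Pack the items larger than $1/k$ in $m$ bins, some possibly empty. Put each other item, in any order, into a bin whose current load is at most 1, *whether or not it fits*. By the opening observation, this is always possible, and at most $m-1$ bins end up overfull.

Remove the last item from each overfull bin, which makes that bin feasible. The removed items have volume at most $1/k$, so we can pack them in new bins, $k$ to a bin. ■

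**Theorem 4** *If $FLB\ge L_1$, then every instance $I$ satisfies*
$$LB_{TRLB}(I)\ge\Big\lceil\frac{3\,OPT(I)-1}{4}\Big\rceil.\tag{2}$$
*In particular, $r_\infty(LB_{TRLB})\ge 3/4$.*

**Proof.** We may assume that $I$ is not empty. Consider the positive integer
$$m=\max\big\{B(I(1/3,1)),\ B(I)+L_1(R(I))\big\}\le LB_{TRLB}(I).$$
No three items of $I(1/3,1)$ fit together, so D1 or D2 always applies to that instance. TMTRP therefore packs all of it, in at most $m$ bins. Moreover, each loaded bin holds volume at most 1, so $v(I)\le B(I)+v(R(I))\le m$. Theorem 3 gives
$$OPT(I)\le m+\Big\lceil\frac{m-1}{3}\Big\rceil\le\frac{4m+1}{3},$$
and (2) follows because $m$ is an integer. ■

This completes the proof of the main theorem of [5].

### 4.2 Tightness

The companion result [5, Theorem 6] says that 3/4 is the exact ratio of the four bounds of Section 3 when $p=2$. As in [5], we use equal items slightly larger than 1/4. We choose their number so that equality holds in (2).

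**Theorem 5** *For every integer $s\ge2$, there is an instance with optimum $s$ on which $LB_{TRLB_2}$, $LB_{TRLB_{LLM}}$, $LB^{(2)}_{TRLB_{FS}}$, and $LB^{*(2)}_{DFFR}$ all equal $\lceil(3s-1)/4\rceil$. Each of these bounds has an asymptotic worst-case ratio of exactly 3/4.*

**Proof.** Let $J$ consist of $3s-2\ge4$ items of volume $\frac14+\frac1{12s}\in(\frac14,\frac13)$. A bin holds three of them but not four, so $OPT(J)=s$. Also, $v(J)<(3s-1)/4$.

Neither D1 nor D2 applies to $J$, and $J(1/3,1)$ is empty, so (1) equals $FLB(J)$. As no volume exceeds 1/3, the definitions give $L_2(J)=L_{LLM}(J)=L_1(J)$.

The functions $u^{(1)}$ and $u^{(2)}$ vanish on $[0,1/3)$, and none of D1–D3 applies to four or more items that all have volume zero. Hence $L_{FS}^{(2)}(J)=LB_{DFFR}^{(2)}(J)=0$.

All four bounds therefore equal $L_1(J)\le\lceil(3s-1)/4\rceil$, and Theorem 4 gives equality. Letting $s\to\infty$ yields the ratio. ■

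In [5, Theorem 6], the fourth bound is printed without its star. The starred bound is the one that belongs to the family (1), as the proof given there requires. The unstarred bound vanishes on $J$.

### 4.3 Other thresholds

The general result of [4], quoted as Theorem 4 in [5], follows from the same packing argument.

**Corollary 6** *Let $k\ge2$ be an integer. Suppose that a lower bound $LB$ dominates $L_1$, is exact when all volumes exceed $1/k$, and satisfies $LB(I)\ge LB(I(1/k,1))$ for all $I$. Then $r_\infty(LB)\ge k/(k+1)$.*

**Proof.** For a non-empty instance $I$, the hypotheses give
$$m=\max\{OPT(I(1/k,1)),L_1(I)\}\le LB(I).$$
Theorem 3 then yields $OPT(I)\le\frac{k+1}{k}LB(I)+1$. ■

## 5 Conclusions

The 3/4 guarantee uses one property of each term of (1). The first term provides enough bins for the items larger than 1/3, and the second provides enough capacity for the total volume. Together they leave at most one small item per bin to be repacked, at a cost of one third of a bin each. For the four bounds of Theorem 5, this count gives the exact worst-case value for every optimum $s\ge2$.
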